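# Two Experimentation Regimes in a Changing Environment: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keller and Rady study a monopolist whose unobserved demand switches between two linear curves. Their main theorem describes a moderate and an extreme experimentation regime when the curves cross between the two myopically optimal quantities. We give a short proof for all non-negative discount rates and switching intensities, reading undiscounted pay-offs as Abel limits. One uniqueness clause of the theorem, as stated in the 1997 version, is false whenever the state switches. We exhibit a second solution and prove the clause with the missing matching condition added. Every other assertion is proved as stated. We also show that the adjusted value function is strictly convex in the extreme regime, unless there is neither discounting nor switching.

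**Keywords:** Bayesian Learning, Monopoly Experimentation, Convexity

**JEL classification:** D83, C61, D42

## Introduction

A monopolist who is unsure of current demand can give up revenue to make prices more informative. Keller and Rady (1997), henceforth KR, study this trade-off when demand keeps switching between two linear curves. The quantity at which the curves cross reveals nothing, and there is one belief at which a myopic monopolist would produce it. Experimentation is moderate if a forward-looking monopolist does the same, and extreme otherwise. KR's Theorem 4.1 characterises each regime through an adjusted value function.

We give a short proof of that theorem, with one necessary correction. In the moderate regime, KR assert that the adjusted value function is the only solution of a certain boundary value problem. This is false at every moderate parameter combination with state switching. Uniqueness holds on one side of the critical belief, and it holds on both sides once a matching condition is imposed. We prove these facts and all the remaining assertions of the theorem.

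Three observations shorten the argument.

1. The nonlinearity in the Bellman equation is a minimum of affine functions. Convexity then follows from one local argument, in place of the calculations in KR's Appendix F. The argument also covers the extreme regime, where KR conjectured convexity on numerical evidence.
2. KR's differential equation is a first-order system with a locally bounded right-hand side. In integrated form it does not see the singular point. A single construction therefore serves both regimes, and no solutions have to be pieced together.
3. The solution can be identified with the adjusted value function by piecewise constant strategies. We need neither the regularity theory of controlled diffusions nor existence theorems for feedback policies.

KR's model brings the incomplete learning of Rothschild (1974) and McLennan (1984) into the changing environment of Kiefer (1989), using the continuous-time approach of Bolton and Harris (1999). We know of no other proof of their theorem, and we borrow several of their devices: the function $G$, the barriers $m$ and $\bar m$, a variant of their barrier $2m-\hat m$, and the use of nearly optimal strategies. The functions $\gamma$ and $w$ below appear in their Appendix F. Our existence argument is the classical truncation method for lower and upper solutions; see De Coster and Habets (2006). All our remarks about KR concern the July 1997 text, which we have not compared with the journal version.

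Section 1 recalls the model and Section 2 introduces the first-order system. Section 3 studies its solutions. Section 4 contains the theorem and the counterexample, and Section 5 concludes. Existence and verification are in the appendices.

## 1 The Model

The state $k_t\in\{0,1\}$ is a Markov chain which leaves state 0 at rate $\lambda_0=\Lambda\tilde\pi$ and state 1 at rate $\lambda_1=\Lambda(1-\tilde\pi)$. The monopolist produces $q_t\in Q=[q_{\min},q_{\max}]\subset[0,\infty[$ and observes
$$dP_t=(\alpha_{k_t}-\beta_{k_t}q_t)\,dt+\sigma\,dZ_t ,$$
where $\alpha_k,\beta_k>0$ and $Z$ is an independent Wiener process. A strategy is a non-anticipating rule, mapping price histories to quantities, under which $P$ is well defined.

Let $\pi$ be the probability assigned to state 1. Write $\Delta\alpha=\alpha_1-\alpha_0$ and $\alpha(\pi)=\alpha_0+\pi\Delta\alpha$, and likewise for $\beta$. Expected revenue is $R(\pi,q)=q[\alpha(\pi)-\beta(\pi)q]$. Its maximum over $q$ is $m(\pi)$, attained at $q^m(\pi)$. Put $\bar m(\pi)=(1-\pi)m(0)+\pi m(1)$. We maintain KR's hypotheses throughout.

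**Assumption** *We have $\Delta\beta>0$, and $\hat q=\Delta\alpha/\Delta\beta$ satisfies $q_{\min}\le q^m(1)<\hat q<q^m(0)\le q_{\max}$. The belief $\tilde\pi\in\,]0,1[$ differs from the belief $\hat\pi$ defined by $q^m(\hat\pi)=\hat q$.*

The demand curves, $Q$ and $\tilde\pi$ are fixed. With $r$ the discount rate, $(r,\Lambda,\sigma)$ ranges over $\Theta=\{r\ge0,\ \Lambda\ge0,\ \sigma>0\}$. Setting $\hat m=m(\hat\pi)$, $x=\pi-\hat\pi$ and $y=q-\hat q$, we have
$$R(\pi,q)=\hat m-\Delta\alpha\,xy-\beta(\pi)y^2,\qquad m(\pi)=\hat m+\frac{\Delta\alpha^2x^2}{4\beta(\pi)},\qquad m''>0. \tag{1}$$

By the filtering theorem for Markov chains (Liptser and Shiryayev 1977, Chapter 9), under any strategy the posterior belief satisfies
$$d\pi_t=\lambda(\pi_t)\,dt-\sqrt{\tau(\pi_t)}\;y_t\,dW_t . \tag{2}$$
Here $W$ is a Wiener process in the observation filtration, $\lambda(\pi)=-\Lambda(\pi-\tilde\pi)$ and $\tau(\pi)=\Delta\beta^2\sigma^{-2}\pi^2(1-\pi)^2$.

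KR define the *adjusted value function* $v^*$ in three cases.

- If $r>0$, then $u^*(\pi)$ is the supremum over strategies of $\mathbb E_\pi\int_0^\infty re^{-rt}R(\pi_t,q_t)\,dt$, and $v^*=u^*-\lambda\,(u^*)'/r$.
- If $r=0<\Lambda$, then $\theta^*$ is the highest long-run average pay-off, $u^*(\pi)$ is the supremum of $\mathbb E_\pi\int_0^\infty[R(\pi_t,q_t)-\theta^*]\,dt$, and $v^*=\theta^*-\lambda\,(u^*)'$.
- If $r=\Lambda=0$, then $v^*=\bar m$.

The integral in the second case need not converge. We read it as $\limsup_{\rho\downarrow0}\mathbb E_\pi\int_0^\infty e^{-\rho t}[R-\theta^*]\,dt$, which agrees with it whenever it does converge. Differentiability of $u^*$ will be proved, not assumed.

## 2 The Bellman Equation

### 2.1 The Function $G$

For $r>0$ the Bellman equation reads $v=\max_q\{y^2g+R(\pi,q)\}$, where $g=\tau u''/2r$. Solving for $g$ leads to
$$G(\pi,v)=\min_{q\in Q-\{\hat q\}}\frac{v-R(\pi,q)}{y^2}=\beta(\pi)+\min_{z\le-1/a\ \text{or}\ z\ge1/b}\{Vz^2+\Delta\alpha\,xz\}. \tag{3}$$
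Here $V=v-\hat m$, $z=1/y$, $a=\hat q-q_{\min}$ and $b=q_{\max}-\hat q$. The minimum is attained when $V>0$ and at the point $(\hat\pi,\hat m)$. Dropping the constraint on $z$ gives, for $V>0$,
$$G_0(\pi,v)=\beta(\pi)-\frac{\Delta\alpha^2x^2}{4V}=\beta(\pi)\,\frac{v-m(\pi)}{v-\hat m}.$$
Put $\eta=1/a-1/b$ and $\psi(\pi,v)=\Delta\alpha\,x-\eta V$. KR's *central ray* is $\mathcal R_c=\{V>0,\ \psi=0\}$. We need four facts.

**(G1)** $G$ is a minimum of functions that are affine in $(\pi,v)$ and strictly increasing in $v$. So it is concave, strictly increasing in $v$, and locally Lipschitz on $\{V>0\}$. It is positive for $v>m(\pi)$, and zero for $v=m(\pi)$ when $\pi\ne\hat\pi$.

**(G2)** For $V>0$, the minimising $z$ is the feasible point nearest to $-\Delta\alpha\,x/2V$. Off $\mathcal R_c$ this point is unique, so $G$ is continuously differentiable there.

**(G3)** We have $G\ge G_0$. Equality holds if $\pi\neq\hat\pi$ and $(\pi,v)$ lies on or below the broken line through $(0,m(0))$, $(\hat\pi,\hat m)$ and $(1,m(1))$. Indeed, by (1) the unconstrained minimiser $q=\hat q-2V/(\Delta\alpha\,x)$ then lies in $[q^m(1),q^m(0)]$.

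**(G4)** We have $\eta s<\Delta\alpha$ for all $s\in[m'(0),m'(1)]$. To see this, note that $m'=-\Delta\beta\,q^m(q^m-\hat q)$, so $\Delta\alpha/m'=1/q^m-1/(q^m-\hat q)$. This exceeds $\eta$ at $\pi=1$, where $m'>0$. It is below $\eta$ at $\pi=0$, where $m'<0$ and $q^m>\hat q\ge a$.

By (G4), $\psi$ increases strictly along any graph whose slope stays in $[m'(0),m'(1)]$. Applying this to $m$ gives $\psi(0,m(0))<0<\psi(1,m(1))$.

### 2.2 A First-Order System

Define $c=2\Lambda(\pi-\tilde\pi)/\tau$, $\mu=2(r+\Lambda)/\tau$ and
$$\mathcal Lg=(cg)'+\mu g=\frac2\tau\Big\{rg+\lambda_0(1-\pi)\Big[\frac{2g}{\pi}-g'\Big]+\lambda_1\pi\Big[\frac{2g}{1-\pi}+g'\Big]\Big\}.$$
A non-negative concave function $g$ on $[0,1]$ satisfies $-g/(1-\pi)\le g'\le g/\pi$. For such $g$, therefore,
$$\mathcal Lg\ \ge\ \frac{2g}{\tau}\big(r+2\sqrt{\lambda_0\lambda_1}\big)\ \ge\ 0\quad\text{almost everywhere.} \tag{4}$$

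KR's differential equations (20) and (21) are, respectively,
$$v''=\mathcal L\,[G(\cdot,v(\cdot))] \tag{5}$$
and
$$v''=\mathcal L\,[G_0(\cdot,v(\cdot))]. \tag{6}$$

We work instead with the system
$$v'=w+cg,\qquad w'=\mu g,\qquad g(\pi)=G(\pi,v(\pi)). \tag{7}$$
We call $v$ a *solution* on an open interval $J\subseteq\,]0,1[$ if $v\ge m$ and there is a $w$ such that $v$ and $w$ are continuous on $J$ and satisfy (7) on $J-\{\hat\pi\}$. Then $w$ is non-decreasing, and $v''=\mathcal Lg$ wherever $g$ is differentiable. If $v(\hat\pi)>\hat m$, then (7) holds at $\hat\pi$ too, by continuity. A solution on $]0,1[$ is *complete* if it extends continuously to $[0,1]$ with $v=m$ at both ends.

**Proposition 2.1** *There is exactly one complete solution, and it is $v^*$.*

PROOF: If $r=\Lambda=0$, then (7) says that $v$ is affine, so $v=\bar m$. Otherwise, Appendix A constructs a complete solution, and Appendices B and C show that any complete solution equals $v^*$. ■

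## 3 Properties of Solutions

Nothing in this section relies on Proposition 2.1.

**Lemma 3.1** *Every solution satisfies $v>m$ away from $\hat\pi$.*

PROOF: Suppose $v(\pi_0)=m(\pi_0)$ with $\pi_0\ne\hat\pi$. Then $v-m=o(\pi-\pi_0)$, so $g=o(\pi-\pi_0)$ by (G1). Hence $v''(\pi_0)=0<m''(\pi_0)$, which contradicts $v\ge m$. ■

### 3.1 Convexity

For $\Lambda>0$, put $t=|\pi-\tilde\pi|$ and $\gamma=\tau\,t^{-2-r/\Lambda}$. Differentiating $c\gamma$ shows that $\mathcal L\gamma=0$. On either side of $\tilde\pi$, the function $\gamma$ is a positive multiple of
$$\Big[\frac{\tilde\pi(1-\tilde\pi)}{t}\pm(1-2\tilde\pi)-t\Big]^2\,t^{-r/\Lambda}.$$
The bracket equals $\pi(1-\pi)/t$, and it is positive, convex and has negative derivative in $t$. The last factor is positive, convex and non-increasing. Hence $\gamma''>0$.

**Lemma 3.2** *Let $\Lambda>0$, and let $v>m$ be a solution on an interval $J$ not containing $\tilde\pi$. Let $e$ be the end of $J$ farther from $\tilde\pi$. Suppose that $e\in\{0,1\}$, or that $v$ is not concave near $e$. Then $k=g/\gamma$ increases strictly towards $e$, the function $v$ is strictly convex on $J$, and $v''>0$ wherever $g$ is differentiable.*

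PROOF: The functions $k>0$ and $v'$ are locally Lipschitz. Since $\mathcal L\gamma=0$, we have
$$v''=c\gamma k'$$
wherever $k'$ exists. So $v$ is strictly convex where $k$ increases strictly towards $e$, and concave where $k$ decreases towards $e$.

Fix $\pi_0\in J$. Let $q$ attain the minimum in (3) at $(\pi_0,v(\pi_0))$, and put $A(\pi)=[v(\pi)-R(\pi,q)]/y^2$. Then $A$ is continuously differentiable, and $k\le A/\gamma$ with equality at $\pi_0$.

Suppose $k'(\pi_0)=0$. Then $(A/\gamma)'(\pi_0)=0$. Also $A''(\pi_0)=v''(\pi_0)/y^2=0$, because $R$ is affine in $\pi$. Thus $A-k(\pi_0)\gamma$ vanishes at $\pi_0$ together with its derivative, and its second derivative there is $-k(\pi_0)\gamma''(\pi_0)<0$. Hence *every critical point of $k$ is a strict local maximum*.

At a local minimum $\pi_0$, the function $k$ would be squeezed between $k(\pi_0)$ and $A/\gamma$, so $\pi_0$ would be a critical point. Therefore $k$ has no local minimum. It follows that $k$ either increases strictly towards $e$ on all of $J$, or decreases towards $e$ near $e$.

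In the first case $k$ has no critical point, and we are done. In the second case $v$ is concave near $e$, so $e\in\{0,1\}$ by hypothesis. Near $e$, the function $g$ is then positive, and concave by (3). But $k$ is bounded near $e$, so $g=k\gamma=O((\pi-e)^2)$. No positive concave function vanishes so fast. ■

**Lemma 3.3** *Let $v>m$ be a solution on $]\pi_1,1[$ with $v(1-)=m(1)$. Then $v'\le m'(1)$ and $w\le m'(1)$. Symmetrically, a solution $v>m$ on $]0,\pi_2[$ with $v(0+)=m(0)$ has $v'\ge m'(0)$ and $w\ge m'(0)$.*

PROOF: To the right of $\tilde\pi$, $v$ is convex. This follows from Lemma 3.2 if $\Lambda>0$, and from $v''=\mu g$ if $\Lambda=0$. So $w\le v'\le m'(1)$ there. At any remaining point, $v'\le w\le w(\tilde\pi)\le m'(1)$. ■

### 3.2 Comparison

The next lemma holds equally with $G_0$ in place of $G$.

**Lemma 3.4** *Let $r+\Lambda>0$. Let $v_1>v_2$ be solutions on $]\pi_1,\pi_2[$ which extend continuously to both ends and agree there. Then $\delta=w_1-w_2$ is strictly increasing. Moreover:*

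- *$\delta(\pi_1+)\ge0$, unless $(\pi_1,v_1(\pi_1))=(\hat\pi,\hat m)$ and $c(\hat\pi)>0$;*
- *$\delta(\pi_2-)\le0$, unless $(\pi_2,v_1(\pi_2))=(\hat\pi,\hat m)$ and $c(\hat\pi)<0$.*

*In particular, one of the two exceptions must occur.*

PROOF: Away from $\hat\pi$, we have $\delta'=\mu(g_1-g_2)>0$. Arbitrarily close to $\pi_1$ there are points with $v_1'>v_2'$, that is, with $\delta>-c\,(g_1-g_2)$. If $c\le0$ just to the right of $\pi_1$, this bound is non-negative. Otherwise $\pi_1>0$, and outside the exceptional case the bound tends to zero by continuity of $G$. The other end is symmetric. ■

## 4 Experimentation Regimes

### 4.1 Moderate versus Extreme Experimentation

Let $\Theta_m$ be the set of parameters with $v^*(\hat\pi)=\hat m$, and $\Theta_e$ the set with $v^*(\hat\pi)>\hat m$. Write $D_{\tilde\pi}$ for the one-sided derivative in the direction of $\tilde\pi$. Candidate functions $v$ are understood to be continuous on $[0,1]$. The *matching condition* is
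$$v'-c\,G_0(\pi,v)\ \text{ has equal one-sided limits at }\hat\pi. \tag{M}$$

**Theorem 4.1** *The sets $\Theta_m$ and $\Theta_e$ are non-empty and partition $\Theta$.*

*(i) On $\Theta_m$, the function $v^*$ is strictly convex and $(D_{\tilde\pi}v^*)(\hat\pi)=0$. On $]0,1[-\{\hat\pi\}$ it solves (6), with $v^*>m$ and $(v^*)''>0$. It equals $m$ at $0$, $\hat\pi$ and $1$, and it satisfies (M).*

*Conversely, let $v$ solve (6) on $]0,1[-\{\hat\pi\}$, with $v=m$ at $0,\hat\pi,1$ and $v>m$ elsewhere. Then $v=v^*$ on the side of $\hat\pi$ that contains $\tilde\pi$. If $\Lambda=0$, or if $v$ satisfies (M), then $v=v^*$ on $[0,1]$.*

*(ii) On $\Theta_e$, the function $v^*$ is the unique $v$ which equals $m$ at $0$ and $1$, is differentiable and larger than $m$ on $]0,1[$, and solves (5) wherever $(\pi,v(\pi))\notin\mathcal R_c$. Its graph meets $\mathcal R_c$ exactly once. If $r+\Lambda>0$, it is strictly convex.*

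This is KR's theorem with two changes. They state uniqueness in (i) with $(D_{\tilde\pi}v)(\hat\pi)=0$ in place of (M), which Proposition 4.2 shows to be false for $\Lambda>0$. The last two sentences of (ii) confirm a conjecture in their Section 4.5.

PROOF: By Proposition 2.1, $v^*$ is a complete solution; let $g$ and $w$ belong to it. Since $v^*\ge m$, the two sets partition $\Theta$. Proposition 4.1 below shows that neither is empty. Lemma 3.1 gives $v^*>m$ on $]0,1[-\{\hat\pi\}$.

*Part (i).* Here $r+\Lambda>0$, because $\bar m(\hat\pi)>\hat m$. We take $\hat\pi<\tilde\pi$, so that $c\le0$ near $\hat\pi$. The other case is the mirror image.

*The derivative at $\hat\pi$.* Taking $z=1/b$ in (3) gives $\limsup_{\pi\to\hat\pi}g\le\beta(\hat\pi)$. Arbitrarily close to $\hat\pi$ on the left there are points with $(v^*)'<0$, that is, with $w<|c|g$. Hence
$$w(\hat\pi)\le|c(\hat\pi)|\,\beta(\hat\pi).$$
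Fix $\epsilon>0$ and write $V=v^*-\hat m$. At a point with $x>0$ and $V>\epsilon x$, we have $g\ge G_0\ge\beta-\Delta\alpha^2x/4\epsilon$. If $x$ is small, it follows that $(v^*)'=w-|c|g<\epsilon$ there. So near $\hat\pi$ the function $V-\epsilon x$ starts at zero and decreases whenever it is positive. Thus $0\le V\le\epsilon x$ for small $x>0$, and $(D_{\tilde\pi}v^*)(\hat\pi)=0$.

*Convexity.* If $\Lambda=0$, then $(v^*)''=\mu g>0$ off $\hat\pi$. If $\Lambda>0$, apply Lemma 3.2 on $]0,\hat\pi[$, $]\hat\pi,\tilde\pi[$ and $]\tilde\pi,1[$. It applies on the middle interval because concavity near $\hat\pi$, together with the zero derivative, would force $v^*\le\hat m$. Since $v^*$ is differentiable at $\tilde\pi$ and minimal at $\hat\pi$, it is strictly convex on $[0,1]$.

By (G3), then, $g=G_0(\cdot,v^*)$ off $\hat\pi$. So $g$ is differentiable there, $v^*$ solves (6), and (M) is just the continuity of $w$. Lemma 3.2 gives $(v^*)''>0$ off $\hat\pi$ and $\tilde\pi$. At $\tilde\pi$ we have $(v^*)''=(\mu+c')g>0$.

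*Uniqueness.* On each side of $\hat\pi$, both $v$ and $v^*$ solve (7) with $G_0$ in place of $G$. Apply Lemma 3.4 to a maximal interval on which they differ. It shows that $\Lambda>0$, that the right end of the interval is $\hat\pi$, and that $\delta(\hat\pi-)>0$. So $v=v^*$ on $[\hat\pi,1]$, and everywhere if $\Lambda=0$. Under (M) we would have $\delta(\hat\pi-)=\delta(\hat\pi+)=0$, so again no such interval exists.

*Part (ii).* Now $v^*>m$ and (7) holds on all of $]0,1[$. By (G2), $v^*$ solves (5) off $\mathcal R_c$. If $\Lambda>0$, strict convexity follows from Lemma 3.2 on the two sides of $\tilde\pi$. If $\Lambda=0<r$, it follows from $(v^*)''=\mu g$.

Let $v$ be any function with the properties listed in the first sentence of (ii). By (G4), the zeros of $\psi(\pi,v(\pi))$ form a non-empty compact subset of $]0,1[$. Take $\eta\ge0$; for $\eta<0$, argue in the same way from the left. Let $\pi_2$ be the largest zero.

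On $]\pi_2,1[$ the function $v$ is a solution. Lemma 3.3 and the mean value theorem give $v'\le m'(1)$ on $[\pi_2,1[$. So $\psi(\pi,v(\pi))$ has positive derivative at $\pi_2$, by (G4), and this zero is isolated.

At $\pi_2$, the function $G(\cdot,v)$ is continuous, so $v'-cG(\cdot,v)$ has finite one-sided limits by (7). Hence so does $v'$. These limits agree because $v$ is differentiable, so $v$ is a solution across $\pi_2$.

If there were a next zero $\pi_1<\pi_2$, then $v$ would be a solution on $]\pi_1,1[$. Lemma 3.3 and (G4) would make $\psi(\pi,v(\pi))$ strictly increasing there, which is impossible. So the graph of $v$ meets $\mathcal R_c$ exactly once, and $v$ is a complete solution. By Proposition 2.1, $v=v^*$. ■

### 4.2 Sufficient Conditions

The next result uses parts (i) and (ii) above, but not the non-emptiness claim. It recovers the parameter regions in KR's Proposition 4.3, whose proof appeals to their uniqueness clause.

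**Proposition 4.1** *Experimentation is extreme when $\sigma^2(r+\Lambda)$ is sufficiently small, and moderate when it is sufficiently large.*

PROOF: For $\pi_1<\pi_2$ in $]0,1[-\{\hat\pi\}$, the system (7) gives
$$(v^*)'(\pi_2)-(v^*)'(\pi_1)=\int_{\pi_1}^{\pi_2}\mu g\,d\pi+\big[cg\big]_{\pi_1}^{\pi_2}. \tag{8}$$

Suppose experimentation is moderate, and fix $\pi_1<\hat\pi<\pi_2$. By convexity, the left side of (8) is at least $[m(\pi_2)-\hat m]/(\pi_2-\hat\pi)>0$. As $g=G_0\le\beta$, the right side is at most a constant times $\sigma^2(r+\Lambda)$. So $\sigma^2(r+\Lambda)$ is bounded away from zero on $\Theta_m$.

Suppose experimentation is extreme. Then $g$ is continuous, vanishes at $0$ and $1$, and exceeds $\beta$ at $\hat\pi$. Let $]\pi_1,\pi_2[$ be the component of $\{g>\beta/2\}$ containing $\hat\pi$, and put
$$n(\pi)=\max_{q\in Q}\{R(\pi,q)+\beta(\pi)y^2/2\}.$$
By (3), $v^*\ge n$ on $[\pi_1,\pi_2]$, with equality at both ends. The maximising $y$ is $-\Delta\alpha\,x/\beta$ truncated to $[-a,b]$. So $n'=-\Delta\alpha\,y-\Delta\beta\,y^2/2$ has a Lipschitz constant $C$ independent of $(r,\Lambda,\sigma)$.

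The left side of (8) is therefore at most $C(\pi_2-\pi_1)$. The right side is at least $\frac12\int_{\pi_1}^{\pi_2}\mathcal L\beta\,d\pi$. By (4) and $\tau\le\Delta\beta^2/16\sigma^2$,
$$16\,\beta_0\,\sigma^2\Big(r+2\Lambda\sqrt{\tilde\pi(1-\tilde\pi)}\Big)\le C\,\Delta\beta^2 .$$
So $\sigma^2(r+\Lambda)$ is bounded above on $\Theta_e$. ■

### 4.3 The Need for the Matching Condition

**Proposition 4.2** *Let $(r,\Lambda,\sigma)\in\Theta_m$ with $\Lambda>0$. Then there is a function $v\ne v^*$ which solves (6) on $]0,1[-\{\hat\pi\}$, equals $m$ at $0,\hat\pi,1$, exceeds $m$ elsewhere, and has $(D_{\tilde\pi}v)(\hat\pi)=0$.*

PROOF: Take $\hat\pi<\tilde\pi$. For large $j$, Lemma A.1 provides a solution $v_j$ on $]1/j,\hat\pi-1/j[$ that equals $m$ at both ends. By Lemma 3.4, $v_j\le v^*$. At the right end $g_j=0$, so $w_j=v_j'\le m'<0$ there. As $w_j$ is non-decreasing, it is negative throughout.

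Passing to the limit by Lemma A.1 yields a solution $v$ on $]0,\hat\pi[$ with $m\le v\le v^*$ and $w\le0$. It exceeds $m$ by Lemma 3.1 and solves (6) by (G3). Extended by $v^*$ on $[\hat\pi,1]$, it meets all the stated conditions.

It remains to see that $v\neq v^*$. Let $w^*$ and $k$ belong to $v^*$. On $]\hat\pi,\tilde\pi[$ we have $(v^*)'>0$, so $w^*\ge|c|\gamma k$. By Lemma 3.2, $k$ increases towards $\hat\pi$. Hence $w^*(\hat\pi)>0$, and so $w^*>0\ge w$ just to the left of $\hat\pi$. ■

The source of the error is that (6) arises by differentiating the Bellman equation, which loses a constant of integration. On the side of $\hat\pi$ away from $\tilde\pi$, KR's boundary conditions do not restore this constant, whereas (M) does.

## 5 Conclusion

Both regimes are described by the same first-order system, and they differ only in whether its complete solution passes through $(\hat\pi,\hat m)$. The system builds in the matching condition that the second-order equation omits. We have not revisited KR's further results on feedback policies and sample paths.

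## Appendix

### A Existence

**Lemma A.1** *For $0<\pi_1<\pi_2<1$ there is a solution $v\le\bar m$ on $]\pi_1,\pi_2[$ that equals $m$ at both ends. Given such solutions on intervals increasing to $J$, a subsequence of the pairs $(v,w)$ converges locally uniformly to a solution on $J$.*

PROOF: For $v\in C[\pi_1,\pi_2]$, let $g_v$ be $G$ evaluated along $v$ truncated to $[m,\bar m]$. Then $0\le g_v\le\bar g$, where $\bar g=G(\cdot,\bar m)$ is bounded and concave by (G1). Define $Tv$ by
$$(Tv)'=w_v+c\,g_v,\qquad w_v(\pi)=s+\int_{\pi_1}^{\pi}\mu g_v,$$
with $Tv=m$ at both ends; this determines the constant $s$.

For each $\pi\ne\hat\pi$, $g_v(\pi)$ is continuous in $v$. So $T$ is continuous, by dominated convergence. Its values have fixed end points and a common Lipschitz constant, so they lie in a compact convex set. Schauder's theorem gives a fixed point $v$.

On a component of $\{v<m\}$ we would have $g_v=0$ almost everywhere. Then $v$ would be a chord of the convex function $m$, a contradiction. On a component of $\{v>\bar m\}$ we would have $v''=\mathcal L\bar g\ge0$ by (4). Then $v$ would be convex and equal to the affine function $\bar m$ at both ends, again a contradiction. So $m\le v\le\bar m$, and $v$ is a solution.

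On a compact subinterval of $J$, the functions $v$, $w'$ and $v'-w$ are bounded uniformly along the sequence. Hence so are $w$ and $v'$. The Arzelà–Ascoli theorem and a diagonal argument give a convergent subsequence. Dominated convergence carries the integrated form of (7) to the limit. ■

Taking $J=\,]0,1[$ yields a complete solution, since $m\le v\le\bar m$.

### B Verification

Let $r+\Lambda>0$, and let $v$ be a complete solution. By Lemmas 3.1 and 3.3, the monotone function $w$ is bounded. Choose $\varphi\ge0$ on $[0,1]$ with $\varphi'=w/(r+\Lambda)$. Then $\varphi'$ is absolutely continuous and $\tau\varphi''/2=g$. By (7), the function $v+\lambda\varphi'-r\varphi$ has derivative zero, so it equals a constant $\theta$.

Define the *loss*
$$\ell(\pi,q)=v(\pi)-R(\pi,q)-y^2g(\pi),$$
which is non-negative by (3). Itô's formula holds for functions with an absolutely continuous derivative, whatever version of the second derivative is used (Revuz and Yor 1991, Theorem VI.1.5 and Corollary VI.1.6). Apply it to $e^{-\rho t}\varphi(\pi_t)$, using (2). For every strategy and every $\rho\ge0$,
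$$\mathbb E\int_0^Te^{-\rho t}(R-\theta)\,dt=\varphi(\pi_0)-e^{-\rho T}\,\mathbb E\varphi(\pi_T)-\mathbb E\int_0^Te^{-\rho t}\big[\ell+(\rho-r)\varphi(\pi_t)\big]dt. \tag{B.1}$$

**Lemma B.1** *For every prior and every $\epsilon>0$, some strategy has $\int_0^\infty\ell(\pi_t,q_t)\,dt\le\epsilon$.*

PROOF: For each belief $\pi$ there is a quantity $q$ such that $\ell(\cdot,q)$ vanishes and is continuous at $\pi$. If $v(\pi)>\hat m$, take a minimiser in (3); otherwise take $\hat q$. By compactness, for each $j\ge1$ there are $\delta_j>0$ and a step function $q_j$ such that
$$\ell(\pi',q_j(\pi))\le2^{-j}\epsilon\quad\text{whenever }|\pi'-\pi|\le\delta_j .$$
During $[j-1,j[$, choose $q_j$ at the current belief, hold that quantity until the belief has moved by $\delta_j$, and then choose again. The coefficients in (2) are bounded, so the switching times do not accumulate. This defines a strategy recursively from observed prices, and its total loss is at most $\epsilon$. ■

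For $r>0$, take $\rho=r$ in (B.1) and let $T\to\infty$. Lemma B.1 gives $u^*=\theta+r\varphi$. Hence $v^*=\theta+r\varphi-\lambda\varphi'=v$.

### C The Undiscounted Case

Let $r=0<\Lambda$. Equation (B.1) with $\rho=0$ and Lemma B.1 give $\theta^*=\theta$. With $\rho>0$, they give $u^*=\varphi-D$, where
$$D(\pi_0)=\inf_{\text{strategies}}\ \liminf_{\rho\downarrow0}\ \mathbb E_{\pi_0}\int_0^\infty e^{-\rho t}\big[\ell+\rho\varphi(\pi_t)\big]dt\ \in\ [0,\max\varphi].$$
It suffices to show that $D$ is constant, for then $v^*=\theta-\lambda\varphi'=v$.

Let $p$ lie strictly between $\pi_0$ and $\tilde\pi$, and let $S$ be the first time the belief reaches $p$. Under any strategy, $e^{\Lambda t}(\pi_t-\tilde\pi)$ is a martingale by (2). Stopping it at $S$ gives
$$|p-\tilde\pi|\,e^{\Lambda t}\Pr(S>t)\le|\pi_0-\tilde\pi| ,$$
so $S$ is finite almost surely. At time $S$ the problem restarts from the prior $p$. Discarding the non-negative cost before $S$ and using Fatou's lemma, we obtain $D(\pi_0)\ge D(p)$.

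Conversely, follow the strategy of Lemma B.1 until $S$, and an arbitrary strategy for the prior $p$ afterwards. The cost before $S$ is at most $\epsilon+\mathbb E[1-e^{-\rho S}]\max\varphi$, which tends to $\epsilon$. Hence $D(\pi_0)\le D(p)$.

Thus $D$ is constant on each side of $\tilde\pi$. The discounted pay-off of a fixed strategy is affine in the prior, and upper limits and suprema preserve convexity. So $u^*$ is convex, and hence continuous at $\tilde\pi$. Therefore $D$ is constant. ■
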